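# On Optimal Dimension-free Tail Inequalities for Unitarily Invariant Norms of Sums of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the best possible tail inequality for an arbitrary unitarily invariant norm of a sum of independent, centered, bounded random matrices with a given variance matrix. The inequality has two features: 1) neither the ambient nor the intrinsic dimension appears as a factor; and 2) it is optimal for each norm, each variance matrix, each bound on the summands and each failure probability up to $1/e$. Diagonal matrices attain it, so noncommutativity costs only a universal constant in all of these norms. The bound is in closed form for the sum of the $j$ largest singular values. We also obtain an optimal Khintchine-type inequality for matrix Gaussian series, optimal expectation bounds, and error bounds for random sampling that remain finite when the intrinsic dimension diverges.

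**Index Terms.** Random matrix, tail inequality, dimension-free, unitarily invariant norm, singular value, matrix approximation.

## I. Introduction

A basic question about a sum of independent random matrices is how large a given function of it can be outside an event of small probability. The relevant function depends on the application:

- In quantum information, the trace norm measures how well two states can be distinguished.
- In principal component analysis, the sum of the $j$ largest eigenvalues is the variance captured by $j$ components.
- In randomized linear algebra, sampling errors are measured in the spectral norm and other Schatten norms.

Let $\mathbf Y=\sum_{k=1}^K\mathbf X_k$, where the $\mathbf X_k$ are independent $n\times n$ Hermitian matrices with

$$\mathbb E\mathbf X_k=\mathbf 0,\qquad \|\mathbf X_k\|\le L,\qquad \sum_k\mathbb E\mathbf X_k^2\preceq\mathbf V. \tag{1}$$

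Here $\|\cdot\|$ is the spectral norm. Put $\Gamma(t)=(1+t)\log(1+t)-t$. The Laplace-transform method of Ahlswede and Winter [2], as refined by Tropp [3], gives

$$\mathbb P\{\|\mathbf Y\|\ge t\}\le 2n\exp\Big(-\frac{\|\mathbf V\|}{L^2}\,\Gamma\Big(\frac{Lt}{\|\mathbf V\|}\Big)\Big). \tag{2}$$

This bound has two limitations:

1. It depends on the dimension $n$.
2. It concerns only the spectral norm.

On the first point, Hsu *et al.* [4] and Minsker [5] replaced $n$ by a multiple of the intrinsic dimension $\operatorname{tr}\mathbf V/\|\mathbf V\|$. Martinez-Taboada and Ramdas [6] recently showed that this can be done in (2) with no change in the constants. The bounds of Brailovskaya and van Handel [7] and Tropp [8] exploit the full covariance of the entries, but retain the factor $n$.

On the second point, Talagrand's inequality [9], [10] covers all norms, but it is centered at the unknown expectation. Noncommutative Khintchine and Rosenthal inequalities [11]–[13] cover Schatten norms and other classes of symmetric norms, with constants that depend on the norm.

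Zhang, Hsieh and Tao [1] set out to remove both limitations. For a nonnegative sublinear matrix function $\mu$, their main theorem can be written as

$$\mathbb P\{\mu(\mathbf Y)\ge t\}\le\exp\Big(\phi\,\Gamma\Big(\frac1\tau\Big)-\phi\,\Gamma\Big(\frac{t}{\tau\phi}\Big)\Big). \tag{3}$$

Here $\tau$ is a group size, and $\phi\ge\sum_k\mu(\mathbf B_k)$ is built from fixed matrices satisfying $\mathbb E(1+\theta\mu(\mathbf X_k))^p\le(1+\theta\mu(\mathbf B_k))^p$ for all integers $p\geq 1$. Letting $p\to\infty$ shows that this hypothesis means $\mu(\mathbf X_k)\le\mu(\mathbf B_k)$ almost surely. (A first-moment bound does not imply it, contrary to a claim in [1].) Thus $\mu(\mathbf Y)\le\phi$, whereas the right side of (3) is below one only for $t>\phi$. Inequality (3) therefore says no more than the triangle inequality.

### A. Overview of Main Results

We solve the problem posed in [1] for every unitarily invariant norm $\mu$. We define a quantity $T_\mu(u)$ from $\mu$, $L$ and the eigenvalues of $\mathbf V$, and prove the following for all $u\ge1$.

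1. Every sum satisfying (1) obeys $\mathbb P\{\mu(\mathbf Y)>C\,T_\mu(u)\}\le e^{-u}$, with a universal constant $C$.
2. Some sum of diagonal matrices satisfying (1) obeys $\mathbb P\{\mu(\mathbf Y)>T_\mu(u)/140\}>e^{-u}$.

Hence no tail inequality based on (1) can have a smaller threshold, apart from the value of $C$.

Section II develops the tools and Section III states the main results. Section IV treats matrix approximation, and Section V concludes. All proofs are in the appendix.

## II. Preliminaries and Notations

We write $\mathcal Y(\mathbf V,L)$ for the class of sums satisfying (1), with any number of summands. After restricting to the range of $\mathbf V$ and changing basis, we assume

$$\mathbf V=\operatorname{diag}(v_1,\dots,v_n),\qquad v_1\ge\dots\ge v_n>0,\qquad \sigma_i:=\sqrt{v_i}.$$

The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to universal factors. We write $\|Z\|_u=(\mathbb E|Z|^u)^{1/u}$. The vector $\mathbf 1_j\in\mathbb R^n$ consists of $j$ ones followed by zeros.

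### A. Matrix Functions

Throughout, $\mu$ is a unitarily invariant norm. For $x\in\mathbb R^n$ we put $\mu(x)=\mu(\operatorname{diag}x)$. This norm is invariant under permutations and nondecreasing in each $|x_i|$. Moreover $\mu(\mathbf A)=\mu(s(\mathbf A))$, where $s_1(\mathbf A)\ge\dots\ge s_n(\mathbf A)$ are the singular values [14].

Examples are the Schatten norms and the Ky Fan norms $\|\mathbf A\|_{(j)}=\sum_{i\le j}s_i(\mathbf A)$. The latter also bound the absolute value of the sum of the $j$ largest eigenvalues.

### B. Nested Compressions

Let $\mathbf P_i$ project onto the span of the basis vectors $e_i,\dots,e_n$. For Hermitian $\mathbf A$, put $\mathbf A_i=\mathbf P_i\mathbf A\mathbf P_i$ and

$$G_j(\mathbf A):=\frac1j\|\mathbf A_j\|_{(j)},\qquad M_i(\theta;\mathbf A):=e_i^*\cosh(\theta\mathbf A_i)\,e_i\ge1. \tag{4}$$

Each $G_j$ is a seminorm, and $\|\mathbf A\|=G_1(\mathbf A)\ge\dots\ge G_n(\mathbf A)$. We write $G(\mathbf A)$ for the vector of these numbers.

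**Proposition 2.1.** *For Hermitian $\mathbf A$, $t\ge0$ and $\theta_1,\dots,\theta_n>0$,*

$$\mu\big((s(\mathbf A)-t)_+\big)\le3\,\mu\big((G(\mathbf A)-t)_+\big), \tag{5}$$

$$G_j(\mathbf A)\le4t+\frac4j\sum_{i\ge j}\frac{e^{-\theta_it}}{\theta_i}\,M_i(\theta_i;\mathbf A). \tag{6}$$

Thus each coordinate may have its own Laplace parameter.

### C. Laplace-Transform Bounds

**Proposition 2.2.** *Let $\mathbf Y\in\mathcal Y(\mathbf V,1)$. For $\theta\geq0$,*

$$\mathbb E M_i(\theta;\mathbf Y)\le\exp\big(v_i(e^\theta-\theta-1)\big). \tag{7}$$

*For $i_1\le\dots\le i_m$ and $\theta_1,\dots,\theta_m\ge0$,*

$$\mathbb E\prod_{r=1}^mM_{i_r}(\theta_r;\mathbf Y)\le\exp\Big(\sigma_{i_1}\sum_{r=1}^m\sigma_{i_r}e^{\theta_1+\dots+\theta_r}\Big). \tag{8}$$

The proof splits a multiplication operator into creation, annihilation and preservation parts. This is a standard Fock-space device, related to Buchholz's approach to the operator Khintchine inequality [15].

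### D. Diagonal Gaussian Matrices

Call a centered Gaussian vector $g\in\mathbb R^n$ *admissible* if $\mathbb Eg_i^2\le v_i$ for all $i$. Its correlations are arbitrary. Define

$$\gamma_\mu:=\max_{g\text{ admissible}}\mathbb E\mu(g),\qquad a_j:=\max_{i\ge j}\sqrt{v_i\log(i/j)}. \tag{9}$$

The first quantity is a Gaussian-summing norm in the sense of Linde and Pietsch [16]. Weights like $a_j$ are familiar from order statistics [17] and from matrices with independent entries [18].

**Proposition 2.3.** *Put $\sigma'_j=\sigma_j\sqrt{\log\log(j+15)}$. Then*

$$\mu(\sigma)\le\sqrt{\pi/2}\,\gamma_\mu,\qquad \mu(a)\le\mu(\sigma)+4\gamma_\mu, \tag{10}$$

$$\gamma_\mu\le C\mu(a+\sigma'). \tag{11}$$

*If $\mu$ is a Ky Fan norm, then $\gamma_\mu\le3\mu(a+\sigma)$.*

## III. Main Results

This section states the tail inequality and its converse, evaluates the bound in examples, and specializes it to Gaussian series.

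### A. Dimension-free Tail Inequalities

For $v>0$ and $u\ge0$, define the Poisson-type quantile

$$\kappa(v,u):=L\cdot\max\big\{k\in\{0,1,2,\dots\}:\ k\log(4+2kL^2/v)\le u\big\}. \tag{12}$$

It is nondecreasing in both arguments and at most $Lu$. Put

$$b_j:=\max_{i\ge j}\kappa\big(v_i,\log(i/j)\big),\qquad R_\mu(u):=\max_j\ \kappa(v_j,u)\,\mu(\mathbf 1_j). \tag{13}$$

Let $S_\mu(u)$ be the supremum of those $t$ for which some random vector $\xi\in[0,L]^n$ satisfies

$$\mathbb E\xi_i^2\le e^uv_i\ \text{ for all } i,\qquad \mu(\xi)\ge t\ \text{ almost surely}.$$

Finally, set

$$T_\mu(u):=\gamma_\mu+\sqrt u\,\mu(\sigma)+\mu(b)+R_\mu(u)+S_\mu(u). \tag{14}$$

**Theorem 3.1.** *There is a universal constant $C$ such that, for every unitarily invariant norm $\mu$, every $\mathbf Y\in\mathcal Y(\mathbf V,L)$ and every $u\ge1$,*

$$\mathbb P\{\mu(\mathbf Y)>C\,T_\mu(u)\}\le e^{-u}. \tag{15}$$

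**Theorem 3.2.** *For every $\mu$, $\mathbf V$, $L$ and $u\ge1$, there is a sum $\mathbf D\in\mathcal Y(\mathbf V,L)$ of symmetrically distributed diagonal matrices with*

$$\mathbb P\{\mu(\mathbf D)>T_\mu(u)/140\}>e^{-u}. \tag{16}$$

Together, the two theorems give a transfer principle.

**Corollary 3.1.** *Let $0<\delta\le1/e$. If $\mathbb P\{\mu(\mathbf D)>t\}\le\delta$ for all sums of diagonal matrices in $\mathcal Y(\mathbf V,L)$, then $\mathbb P\{\mu(\mathbf Y)>Ct\}\le\delta$ for all $\mathbf Y\in\mathcal Y(\mathbf V,L)$.*

The first two terms of (14) are the typical size and the deviation of a Gaussian sum. The next two play the same roles for Poisson sums. The last is the contribution of a single summand, as in inequalities of Rosenthal type [12]. These results compare with earlier work as follows.

1. The dimension enters only as the length of the sequence $(v_i)$. The bound can stay finite as the intrinsic dimension tends to infinity; see Section IV.
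2. By Theorem 3.2, inequality (15) recovers, up to a universal factor in the threshold, every tail bound that depends only on $\mu$, $\mathbf V$ and $L$. This includes (2) and its intrinsic-dimension versions.
3. For i.i.d. summands and fixed $u$, the threshold is $O(\sqrt K)$. The right side of (3) stays above one until $t$ is of order $K$.
4. We have not optimized $C$. For the spectral norm and a flat variance, (2) has better constants. The bounds in [7], [8] use more information than (1) and can be smaller for particular sums.

**Remark 3.1.** The upper bound extends in three ways.

- Rectangular sums are covered by Hermitian dilation, with $\mathbf V=\mathbb E\mathbf Y\mathbf Y^*\oplus\mathbb E\mathbf Y^*\mathbf Y$.
- For operators with compact $\mathbf V$, apply (15) to the compressions onto the first $n$ eigenvectors of $\mathbf V$ and let $n\to\infty$. This covers every norm that is the supremum of its values on these compressions.
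- A nonzero, nonnegative sublinear function $f$ on $\mathbb C^{n\times n}$, as in [1], is at most the unitarily invariant norm $\max_{\mathbf U,\mathbf W}f(\mathbf U\mathbf A\mathbf W)$, where $\mathbf U,\mathbf W$ are unitary.

Optimality is claimed only in the setting of Theorem 3.2.

### B. Evaluation of the Bound

The terms $\gamma_\mu$ and $S_\mu(u)$ are extremal problems for ordinary random vectors, and the other three are explicit. For the sum of the $j$ largest singular values, all five can be evaluated.

**Corollary 3.2.** *Let $\mu=\|\cdot\|_{(j)}$ and $\rho_i=\min\{L,e^{u/2}\sigma_i\}$. Then*

$$T_\mu(u)\asymp\sum_{i\le j}\big(\sqrt u\,\sigma_i+a_i+b_i+\rho_i\big)+\max_{i\le j}\,i\,\kappa(v_i,u)+\min\Big\{jL,\Big(j\sum_{i>j}\rho_i^2\Big)^{1/2}\Big\}.$$

The next two examples show that the answer depends on the joint behavior of the singular values.

**Remark 3.2.** Bounds on the expected Ky Fan norms do not determine the result for other norms. Let $v_i=1/i$ and $\mu(\mathbf A)=\max_jj^{-1/2}\|\mathbf A\|_{(j)}$. Here $a\le\sigma$, so every admissible $g$ has $j^{-1/2}\,\mathbb E\|g\|_{(j)}\le12$ for all $j$.

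Now take $g_i=\sigma_ih_m$ for $2^m\le i<2^{m+1}$, with independent standard Gaussians $h_m$. Then $\mu(g)\ge\max_m|h_m|/\sqrt2$, where the maximum is over complete blocks. With (11), this gives $\gamma_\mu\asymp\sqrt{\log\log n}$ for large $n$.

**Remark 3.3.** Applying a scalar Bennett bound to each coordinate can be too pessimistic. Let $\mu$ be the trace norm, $L=1$, $u=n$ and $v_i=ne^{-i}$. Then $\lfloor n/(2i)\rfloor\le\kappa(v_i,u)\le2n/i$, so the scalar quantiles add up to at least order $n\log n$. However, each of the five terms in (14) is at most $2n$.

### C. Dimension-free Tail Inequalities for Matrix Random Series

**Corollary 3.3.** *Let $\mathbf Y=\sum_kh_k\mathbf B_k$, where the $h_k$ are independent standard Gaussians and the $\mathbf B_k$ are fixed Hermitian matrices with $\sum_k\mathbf B_k^2\preceq\mathbf V$. For $u\ge1$,*

$$\mathbb P\big\{\mu(\mathbf Y)>C(\gamma_\mu+\sqrt u\,\mu(\sigma))\big\}\le e^{-u},\qquad \mathbb E\mu(\mathbf Y)\le C\gamma_\mu .$$

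This is a noncommutative Khintchine inequality with one constant for all unitarily invariant norms. It is optimal for each $\mu$ and $\mathbf V$, because $\gamma_\mu$ is attained by a diagonal series. By (11), it implies the explicit bound $\mathbb E\mu(\mathbf Y)\le C\mu(a+\sigma')$. Remark 3.2 shows that the iterated logarithm there cannot be removed.

## IV. Applications in Matrix Approximation

### A. Dimension-free Expectation Bounds

**Proposition 4.1.** *For every $\mu$, $\mathbf V$ and $L$,*

$$\sup_{\mathbf Y\in\mathcal Y(\mathbf V,L)}\mathbb E\mu(\mathbf Y)\asymp T_\mu(1).$$

### B. Random Sampling

Let $\mathbf R$ be a Hermitian unbiased estimate of a matrix $\mathbf B$, and let $\widehat{\mathbf R}_K$ be the average of $K$ independent copies of $\mathbf R$.

**Theorem 4.1.** *Let $0<\alpha\le1$. Suppose that $\|\mathbf R-\mathbf B\|\le1$ and that the $i$-th largest eigenvalue of $\mathbb E(\mathbf R-\mathbf B)^2$ is at most $i^{-\alpha}$ for every $i$. Then, for all $j$,*

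$$\mathbb E\|\widehat{\mathbf R}_K-\mathbf B\|_{(j)}\le\frac C\alpha\Big(\frac{j^{1-\alpha/2}}{\sqrt K}+\frac jK\Big).$$

For $\alpha<1$, the intrinsic dimension can be of order $n^{1-\alpha}$. The bounds of [4]–[6] then give a leading term $j\sqrt{(\log n)/K}$. Theorem 4.1 removes $n$ and lowers the power of $j$.

## V. Conclusion

Under (1), the largest possible $(1-e^{-u})$-quantile of a unitarily invariant norm is of order $T_\mu(u)$, and commuting summands attain this order. This gives a dimension-free inequality of the kind sought in [1], in a form that can be improved only in its universal constant. We leave open the best constant in Corollary 3.1.

## Appendix: Proof of Main Results

We use the following published facts. Here $h,h'$ are independent standard Gaussian vectors.

- **(F1)** [19] If $f$ is real-valued and $\lambda$-Lipschitz, then $\operatorname{Var}f(h)\le\lambda^2$ and $\mathbb P\{f(h)>\mathbb Ef(h)+\lambda s\}\le e^{-s^2/2}$ for $s\geq0$.
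- **(F2)** (Maurey–Pisier [20, Theorem 2.2]) If $F:\mathbb R^K\to\mathbb R^n$ is Lipschitz and $\Psi\geq0$ is convex, then $\mathbb E\Psi(F(h)-\mathbb EF(h))\le\mathbb E\Psi(\frac\pi2F'(h)h')$.
- **(F3)** (Self-bounding functions [19, Theorem 6.12]) Let $Z\ge0$ be a function of independent variables, and let $Z^{(k)}$ not depend on the $k$-th one. If $0\le Z-Z^{(k)}\le1$ and $\sum_k(Z-Z^{(k)})\le Z$, then $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$.
- **(F4)** (Lévy [21, Proposition 2.3]) For independent symmetrically distributed $\mathbf D_l$, we have $\mathbb P\{\max_l\mu(\mathbf D_l)>t\}\le2\,\mathbb P\{\mu(\sum_l\mathbf D_l)>t\}$.
- **(F5)** [22] A binomial variable with integer mean $j$ is at least $j$ with probability at least $1/2$.

An admissible $g$ can be written as $g_i=\langle c_i,h\rangle$ with $|c_i|\le\sigma_i$. So $\mu(g)$ is $\mu(\sigma)$-Lipschitz in $h$, and (F1) gives

$$\operatorname{Var}\mu(g)\le\mu(\sigma)^2,\qquad \|\mu(g)\|_u\le\gamma_\mu+C\sqrt u\,\mu(\sigma)\quad(u\geq1). \tag{17}$$

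For scalar $h$ and $x\geq0$, a shift and Jensen's inequality give $\mathbb P\{|h|>x\}=e^{-x^2/2}\,\mathbb Ee^{-x|h|}\ge e^{-x^2/2-x}$. Hence

$$\mathbb P\{|h|>\sqrt\ell/2\}\ge e^{-\ell}\qquad(\ell\ge1). \tag{18}$$

### A. Proof of Proposition 2.1

The matrix $\mathbf A-\mathbf A_j$ has rank at most $2(j-1)$. By Weyl's inequality, $s_{3j-2}(\mathbf A)\le s_j(\mathbf A_j)\le G_j(\mathbf A)$. Thus $s_l(\mathbf A)\le G_{\lceil l/3\rceil}(\mathbf A)$, and splitting the indices $l$ modulo $3$ gives (5).

For (6), put $f(x)=(|x|-4t)_+$, with subgradient $f'(x)=\operatorname{sgn}(x)1_{|x|>4t}$. Let $\nu_i$ be the spectral measure of $\mathbf A_i$ at the unit vector $e_i$. With $\mathbf Q=e_ie_i^*$ and $\mathbf A_{n+1}=\mathbf 0$,

$$\mathbf A_i-\mathbf A_{i+1}=\mathbf Q\mathbf A_i+\mathbf A_i\mathbf Q-\mathbf Q\mathbf A_i\mathbf Q .$$

Convexity of $\operatorname{tr}f$ (Klein's inequality) yields

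$$\operatorname{tr}f(\mathbf A_i)-\operatorname{tr}f(\mathbf A_{i+1})\le\operatorname{tr}\big[f'(\mathbf A_i)(\mathbf A_i-\mathbf A_{i+1})\big]=2\int xf'\,d\nu_i-\int x\,d\nu_i\int f'\,d\nu_i .$$

Since $|f'|$ is nondecreasing in $|x|$, Chebyshev's association inequality gives $\int|x|\,d\nu_i\int|f'|\,d\nu_i\le\int xf'\,d\nu_i$. The right side above is therefore at most $3\int xf'\,d\nu_i$. Moreover,

$$3xf'(x)\le4(|x|-t)_+\le\frac4{e\theta_i}e^{\theta_i(|x|-t)}\le\frac4{\theta_i}e^{-\theta_it}\cosh(\theta_ix).$$

Sum over $i\ge j$ and use $\|\mathbf A_j\|_{(j)}\le4tj+\operatorname{tr}f(\mathbf A_j)$. ∎

### B. Proof of Proposition 2.2

*Step 1: one sum.* Let $\mathbf Z=\sum_k\mathbf Z_k$, where $\mathbf Z_k$ is a function of $\mathbf X_k$ and is a centered Hermitian contraction on a finite-dimensional space $\mathcal H$. Suppose that $\sum_k\mathbb E\mathbf Z_k^2\preceq\varsigma^2\mathbf I$.

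On $L^2(\mathbb P;\mathcal H)$, let $E_k$ integrate out $\mathbf X_k$, and put $E_k^\perp=I-E_k$. Each function $f$ of $\mathbf X_1,\dots,\mathbf X_K$ has the orthogonal Hoeffding decomposition

$$f=\sum_{\Omega\subset\{1,\dots,K\}} f_\Omega,\qquad f_\Omega=\prod_{k\in\Omega}E_k^\perp\prod_{k\notin\Omega}E_k\,f.$$

Write $f_d=\sum_{|\Omega|=d}f_\Omega$. Since $E_k\mathbf Z_kE_k=0$, multiplication by $\mathbf Z$ equals $\mathcal A+\mathcal A^*+\mathcal B$, where

$$\mathcal A=\sum_k\mathbf Z_kE_k,\qquad\mathcal B=\sum_kE_k^\perp\mathbf Z_kE_k^\perp .$$

We have $(\mathcal Af)_\Omega=\sum_{k\in\Omega}\mathbf Z_kf_{\Omega\setminus\{k\}}$. By Cauchy–Schwarz and independence,

$$\|(\mathcal Af)_{d+1}\|^2\le(d+1)\sum_{|\Omega|=d}\sum_{k\notin\Omega}\|\mathbf Z_kf_\Omega\|^2\le(d+1)\varsigma^2\|f_d\|^2 .$$

Also, $(\mathcal Bf)_\Omega=\sum_{k\in\Omega}E_k^\perp\mathbf Z_kf_\Omega$ has norm at most $|\Omega|\,\|f_\Omega\|$. Consequently,

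$$\|(\mathbf Zf)_d\|\le\varsigma\sqrt d\,\|f_{d-1}\|+d\,\|f_d\|+\varsigma\sqrt{d+1}\,\|f_{d+1}\|. \tag{19}$$

Say that a power series $\Phi(w)=\sum_dc_dw^d$ *dominates* $f$ if $\|f_d\|\le\sqrt{d!}\,c_d$ for all $d$. In that case, (19) shows that $\mathcal J\Phi:=\varsigma w\Phi+(w+\varsigma)\Phi'$ dominates $\mathbf Zf$.

For $z\ge0$, let $\Phi_\theta(w)=\exp(A(\theta)+z(\theta)w)$, where

$$z(\theta)=(z+\varsigma)e^\theta-\varsigma,\qquad A(\theta)=A+\varsigma(z+\varsigma)(e^\theta-1)-\varsigma^2\theta. \tag{20}$$

This function is entire in $(\theta,w)$ and satisfies $\partial_\theta\Phi_\theta=\mathcal J\Phi_\theta$. Thus $\Phi_\theta=\sum_p\theta^p\mathcal J^p\Phi_0/p!$. It follows that if $\Phi_0$ dominates $f$, then $\Phi_\theta$ dominates $\cosh(\theta\mathbf Z)f$ for $\theta\geq0$.

*Step 2: iteration.* Take $\mathcal H=(\mathbb C^n)^{\otimes m}$ and $\omega=e_{i_1}\otimes\dots\otimes e_{i_m}$. Let $\mathbf Z^{(r)}$ act as $\mathbf P_{i_r}\mathbf Y\mathbf P_{i_r}$ on the $r$-th factor. Since $(\mathbf P\mathbf X\mathbf P)^2\preceq\mathbf P\mathbf X^2\mathbf P$ for a projection $\mathbf P$, Step 1 applies with $\varsigma=\sigma_{i_r}$.

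The product in (8) equals $\langle\omega,f\rangle$, where

$$f=\cosh(\theta_m\mathbf Z^{(m)})\cdots\cosh(\theta_1\mathbf Z^{(1)})\,\omega .$$

Start from $A_0=z_0=0$ and apply (20) successively. Then $\exp(A_m+z_mw)$ dominates $f$, so $\mathbb E\langle\omega,f\rangle\le\|f_0\|\le e^{A_m}$. For $m=1$ this is (7).

In general, $\sigma_{i_r}\le\sigma_{i_1}$ gives

$$z_r+\sigma_{i_1}\le(z_{r-1}+\sigma_{i_1})e^{\theta_r},\qquad A_r-A_{r-1}\le\sigma_{i_r}(z_{r-1}+\sigma_{i_1})e^{\theta_r}.$$

Induction on $r$ proves (8). ∎

### C. Proof of Proposition 2.3

Taking $g=h\sigma$ with scalar $h$ gives the first bound in (10).

For the second, let the $g_i$ be independent with variances $v_i$. Let $i$ attain the maximum defining $a_j$. If $\log(i/j)\le1$, then $a_j\le\sigma_j$. Otherwise, (18) shows that each of $|g_1|,\dots,|g_i|$ exceeds $a_j/2$ with probability at least $j/i$. By (F5), $\mathbb Es_j(g)\ge a_j/4$. Hence $a\le\sigma+4\,\mathbb Es(g)$ coordinatewise, and Jensen's inequality completes (10).

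Now let $g$ be any admissible vector. For $i\ge j$,

$$\mathbb E(|g_i|-2a_j)_+\le\sigma_ie^{-2a_j^2/v_i}\le\sigma_j(j/i)^2.$$

Since $\sum_{i\ge j}i^{-2}\le2/j$, we get

$$\mathbb EG_j(g)\le2a_j+\frac1j\sum_{i\ge j}\mathbb E(|g_i|-2a_j)_+\le2a_j+2\sigma_j .$$

Together with $\|g\|_{(j)}\le\sum_{i<j}|g_i|+jG_j(g)$, this proves the Ky Fan statement.

The variable $G_j(g)$ is a $\sigma_j$-Lipschitz function of a standard Gaussian vector. Put

$$Z=\max_m\frac{(G_{2^m}(g)-\mathbb EG_{2^m}(g))_+}{\sigma'_{2^m}}.$$

By (F1), $\mathbb P\{Z>s\}\le\sum_{m\geq0}(\log(2^m+15))^{-s^2/2}$, so $\mathbb EZ\le C$. For $2^m\le j<2^{m+1}$,

$$G_j(g)\le(2+Z)(a_{2^m}+\sigma'_{2^m})\le C(2+Z)(a_{\lceil j/2\rceil}+\sigma'_{\lceil j/2\rceil}).$$

Thus $\mu(G(g))\le2C(2+Z)\mu(a+\sigma')$, and (5) with $t=0$ gives (11). ∎

### D. Proof of Theorem 3.1

By scaling, assume $L=1$. Put

$$\beta_j:=1+\sigma_j+a_j+b_j,$$

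which is nonincreasing in $j$. We need four lemmas, each valid for every $\mathbf Y\in\mathcal Y(\mathbf V,1)$. The first bounds the means.

**Lemma A.1.** *For $i\ge j$,*

$$\log(i/j)\le3\beta_j\log(1+\beta_j/v_i). \tag{21}$$

*Moreover, $\mathbb EG_j(\mathbf Y)\le36\beta_j$.*

*Proof.* Write $\beta=\beta_j$ and $\ell=\log(i/j)$. If $\beta\le v_i$, the right side of (21) is at least $\beta^2/v_i\ge a_j^2/v_i\ge\ell$. If $\beta>v_i$, use $\beta\ge\kappa(v_i,\ell)+1$ and the maximality in (12) to get

$$\ell<\beta\log(4+2\beta/v_i)\le3\beta\log(1+\beta/v_i).$$

Now take $t=7\beta$ and $\theta_i=\log(1+\beta/v_i)$ in (6). We have

$$v_i(e^{\theta_i}-\theta_i-1)\le v_i\theta_i(e^{\theta_i}-1)=\theta_i\beta,\qquad \theta_i^{-1}\le1+v_i/\beta\le\beta.$$

By (7) and (21),

$$\mathbb EG_j(\mathbf Y)\le28\beta+\frac{4\beta}j\sum_{i\ge j}(j/i)^2\le36\beta.\qquad∎$$

The second lemma compares the joint fluctuations of the $G_j$ with admissible Gaussian vectors. Put $\Delta=\gamma_\mu+\sqrt u\,\mu(\sigma)$.

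**Lemma A.2.** *With probability at least $1-e^{-u}/3$, there is $z\ge0$ such that $\mu(z)\le C\Delta$ and*

$$G_j(\mathbf Y)\le C(\beta_j+u)+z_j\quad\text{for all }j.$$

*Proof. Step 1: grouping the indices.* Partition $\{1,\dots,n\}$ according to the pair $(\lfloor\log_2\beta_j\rfloor,\lfloor\log_2(1+\sigma_j)\rfloor)$. Let $p(j)$ be the first index in the cell of $j$, and let $\mathcal P$ be the set of first indices. With $w_j=\beta_j+u$,

$$G_j\le G_{p(j)},\qquad w_{p(j)}\le2w_j,\qquad\sigma_{p(j)}\le1+2\sigma_j. \tag{22}$$

Since $1\le1+\sigma_j\le\beta_j$, at most $m+1$ cells have $\lfloor\log_2\beta_j\rfloor=m$. Hence

$$\sum_{p\in\mathcal P}e^{-\beta_p}\le\sum_{m\geq0}(m+1)e^{-2^m}<1.$$

Suppose that $Z_p\ge0$ and $\mathbb Ee^{Z_p}\le e^{c_p}$, with $c_p\ge w_p$. Markov's inequality and a union bound give $\mathbb P\{\max_{p\in\mathcal P}Z_p/c_p>2+s\}\le e^{-su}$ for $s\geq0$. Therefore

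$$\Big\|\max_{p\in\mathcal P}Z_p/c_p\Big\|_u\le3. \tag{23}$$

*Step 2: symmetrization.* Define a norm on $\mathbb R^n$ by

$$\mathcal N(x)=\min_{x=x'+x''}\Big\{\max_j\frac{|x'_j|}{w_j}+\frac{\mu(x'')}\Delta\Big\}.$$

It is nondecreasing in each $|x_j|$. So, with $F(\mathbf A)=(G_{p(j)}(\mathbf A))_{j\le n}$, the map $\mathbf A\mapsto\mathcal N(F(\mathbf A))$ is a seminorm.

It suffices to prove $\|\mathcal N(F(\mathbf Y))\|_u\le C$. Markov's inequality then gives $\mathcal N(F(\mathbf Y))\le3eC$ outside an event of probability $(3e)^{-u}\le e^{-u}/3$, and we take $z=|x''|$.

Let $h_k$ be new independent standard Gaussians, and put

$$\chi(x)=\max\{-1,\min\{x,1\}\},\qquad\widetilde{\mathbf Y}=\sum_k\chi(h_k)\mathbf X_k.$$

Since $\mathbb E|\chi(h_k)|\ge1/2$, symmetrization and Jensen's inequality give

$$\|\mathcal N(F(\mathbf Y))\|_u\le4\,\|\mathcal N(F(\widetilde{\mathbf Y}))\|_u. \tag{24}$$

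*Step 3: conditional means and variances.* Put

$$\mathbf W=\sum_k\mathbf X_k^2,\qquad m_p=\mathbb E_hG_p(\widetilde{\mathbf Y}),\qquad H_p=G_p(\mathbf W).$$

Both $\widetilde{\mathbf Y}$ and $\mathbf W-\mathbb E\mathbf W$ lie in $\mathcal Y(\mathbf V,1)$, the latter because $\mathbf 0\preceq\mathbf X_k^4\preceq\mathbf X_k^2\preceq\mathbf I$. Lemma A.1 gives

$$\mathbb Em_p\le36\beta_p,\qquad \mathbb EH_p\le v_p+36\beta_p.$$

Let $Z$ be $m_p$ or $H_p$, and obtain $Z^{(k)}$ by omitting the $k$-th summand. Then $Z^{(k)}\le Z$, by Jensen's inequality for $m_p$ and by positivity for $H_p$. The triangle inequality gives $Z-Z^{(k)}\le1$ and $(K-1)Z\le\sum_kZ^{(k)}$. So (F3) applies, and (23) yields

$$\Big\|\max_{p\in\mathcal P}\frac{m_p}{w_p}\Big\|_u\le C,\qquad \|\Theta\|_u\le C,\quad\text{where }\ \Theta:=\max_{p\in\mathcal P}\frac{H_p}{v_p+w_p}. \tag{25}$$

By (22), the first bound implies $\|\mathcal N(\mathbb E_hF(\widetilde{\mathbf Y}))\|_u\le C$.

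*Step 4: fluctuations.* For $c\in\mathbb R^K$, Cauchy–Schwarz gives $(\sum_kc_k\mathbf X_k)^2\preceq|c|^2\mathbf W$. Compressing by $\mathbf P_p$ and using concavity of the square root, we obtain $G_p(\sum_kc_k\mathbf X_k)\le|c|\sqrt{H_p}$. Thus $G_p(\widetilde{\mathbf Y})$ is $\sqrt{H_p}$-Lipschitz in $h$.

Apply (F2) conditionally on the $\mathbf X_k$, with $\Psi=\mathcal N^u$:

$$\big\|\mathcal N\big(F(\widetilde{\mathbf Y})-\mathbb E_hF(\widetilde{\mathbf Y})\big)\big\|_u\le\frac\pi2\big\|\mathcal N\big((\zeta_{p(j)})_j\big)\big\|_u,\qquad \zeta_p=\langle\nabla_hG_p(\widetilde{\mathbf Y}),h'\rangle. \tag{26}$$

Given the $\mathbf X_k$ and $h$, we can write $\zeta_p=\sqrt{\Theta(v_p+w_p)}\,\eta_p$, where $\eta$ is a centered Gaussian vector with variances at most one. By (22), $\sqrt{v_{p(j)}+w_{p(j)}}\le2\sigma_j+2\sqrt{w_{p(j)}}$. Hence

$$\mathcal N\big((\zeta_{p(j)})_j\big)\le2\sqrt\Theta\,\Big[\frac{\mu\big((\sigma_j\eta_{p(j)})_j\big)}\Delta+2\max_{p\in\mathcal P}\frac{|\eta_p|}{\sqrt{w_p}}\Big].$$

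The vector $(\sigma_j\eta_{p(j)})_j$ is conditionally admissible. The conditional $L^u$ norm of the bracket is therefore at most $C$, by (17) and by (23) with $Z_p=\eta_p^2/4$. By (25), the right side of (26) is at most $C$. Combining this with Step 3 and (24) proves the lemma. ∎

The additive term $u$ in Lemma A.2 is too large on the set

$$J:=\{j:\ \beta_j<u,\ v_j\le e^{-8}u\}.$$

There we use the joint Laplace bound (8).

**Lemma A.3.** *With probability at least $1-e^{-u}/3$, there is $y\ge0$ such that $\mu(y)\le272R_\mu(u)$ and*

$$G_j(\mathbf Y)\le484\beta_j+y_j\quad\text{for all }j\in J.$$

*Proof.* For integers $r\ge0$, put $\theta_r=2^r$ and

$$I_r=\{i:\ 8\theta_r\le\log(u/v_i)<16\theta_r\}.$$

We consider only nonempty $I_r$. Let $n_r=\max I_r$ and

$$U_r=\log\Big(\frac1{|I_r|}\sum_{i\in I_r}M_i(\theta_r;\mathbf Y)\Big)\ge0 .$$

For $i\in I_r$ we have $\sigma_i\le\sqrt u\,e^{-4\theta_r}$. Also $\sum_{q\le r}\theta_q<2\theta_r$. Averaging (8) over the choices $i_r\in I_r$ gives

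$$\mathbb E\exp\Big(\sum_rU_r\Big)\le\exp\Big(u\sum_re^{-2\theta_r}\Big)\le e^u .$$

So $\sum_rU_r\le4u$ outside an event of probability $e^{-3u}\le e^{-u}/3$. Assume this bound from now on.

Fix $j\in J$. Every $i\ge j$ lies in some $I_r$ with $n_r\ge j$. For such $r$, (21) gives

$$\log(n_r/j)\le3\beta_j\log(1+u/v_{n_r})\le51\theta_r\beta_j .$$

Put $t=51\beta_j+\max_{r:\,n_r\ge j}U_r/\theta_r$. Then

$$\sum_{i\in I_r}e^{-\theta_rt}M_i(\theta_r;\mathbf Y)\le n_re^{U_r-\theta_rt}\le j.$$

The deterministic inequality (6), with parameter $\theta_r$ on $I_r$, now yields $G_j(\mathbf Y)\le4t+8$.

The integer $k=\lfloor u/(17\theta_r)\rfloor$ satisfies

$$k\log(4+2k/v_{n_r})\le k\log(4+2e^{16\theta_r})\le u.$$

Hence $1/\theta_r\le17(\kappa(v_{n_r},u)+1)/u$. It follows that $G_j(\mathbf Y)\le204\beta_j+280+y_j$, where

$$y=68\sum_r\frac{U_r}u\,\kappa(v_{n_r},u)\,\mathbf 1_{n_r}.$$

Finally, $\beta_j\geq1$, and the triangle inequality gives $\mu(y)\le272R_\mu(u)$. ∎

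The last lemma treats the small singular values.

**Lemma A.4.** *With probability at least $1-e^{-u}/3$, we have $\mu(\min\{s(\mathbf Y),1\})\le2S_\mu(u)$.*

*Proof.* Choose measurably an orthonormal eigenbasis $(q_l)$ of $\mathbf Y$, with eigenvalues $\lambda_l$. The matrix $(|\langle e_i,q_l\rangle|^2)_{i,l}$ is doubly stochastic. By Birkhoff's theorem [14], there is a random permutation $\pi$ with

$$\mathbb P\{\pi(i)=l\mid\mathbf Y\}=|\langle e_i,q_l\rangle|^2.$$

Put $\xi_i=\min\{|\lambda_{\pi(i)}|,1\}$. Then $\mu(\xi)=\mu(\min\{s(\mathbf Y),1\})$ and $\mathbb E\xi_i^2\le\mathbb E(\mathbf Y^2)_{ii}\le v_i$.

Suppose that the event $\{\mu(\xi)>2S_\mu(u)\}$ had probability above $e^{-u}/3$. Conditioned on it, the vector $\xi/\sqrt3$ would have second moments at most $e^uv_i$ and norm at least $2S_\mu(u)/\sqrt3$. Since $S_\mu(u)>0$, this contradicts the definition of $S_\mu(u)$. ∎

*Proof of Theorem 3.1.* The conclusions of Lemmas A.2–A.4 hold together with probability at least $1-e^{-u}$.

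If $j\notin J$, then $u\le\beta_j+e^4\sqrt u\,\sigma_j$. Use Lemma A.2 for these $j$, and Lemma A.3 for $j\in J$. For a universal $C_0\ge1$, we obtain

$$G_j(\mathbf Y)\le C_0\big(1+\sqrt u\,\sigma_j+a_j+b_j\big)+y_j+z_j\qquad\text{for all } j.$$

Since $s\le C_0\min\{s,1\}+(s-C_0)_+$ for $s\ge0$, inequality (5) gives

$$\mu(\mathbf Y)\le2C_0S_\mu(u)+3C_0\,\mu(\sqrt u\,\sigma+a+b)+3\mu(y)+3\mu(z).$$

By (10), the right side is at most $CT_\mu(u)$. ∎

### E. Proof of Theorem 3.2

Assume $L=1$. Let $\mathcal D\subset\mathcal Y(\mathbf V,1)$ consist of the sums of symmetrically distributed diagonal matrices.

Let $\Pi_v$ be the difference of two independent Poisson variables of mean $v/2$. It is a sum of $k$ independent copies of $\Pi_{v/k}$. Each copy is odd with probability $(1-e^{-2v/k})/2$. By symmetry, it is positive with probability at least $(1-e^{-2v/k})/4\ge(4+2k/v)^{-1}$. Thus

$$\mathbb P\{|\Pi_v|\ge\kappa(v,\ell)\}\ge e^{-\ell}\qquad(\ell\geq0). \tag{27}$$

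Let $T_*>0$ be the largest of the five terms in (14). We choose a random diagonal $x$ according to which term this is.

1. *$T_*=\gamma_\mu$.* Take a maximizing admissible vector. By (10), (17) and the Paley–Zygmund inequality, $\mathbb P\{\mu(x)>T_*/2\}\ge1/(4+2\pi)>1/11$.
2. *$T_*=\sqrt u\,\mu(\sigma)$.* Take $x=h\sigma$ with scalar $h$. By (18), $\mathbb P\{\mu(x)>T_*/2\}\ge e^{-u}$.
3. *$T_*=\mu(b)$.* Take independent $x_i=\Pi_{v_i}$. If $i$ attains the maximum defining $b_j$, then (27) shows that each of $|x_1|,\dots,|x_i|$ is at least $b_j$ with probability at least $j/i$. By (F5), the vector $x'=\min\{s(x),b\}$ has $\mathbb Ex'\ge b/2$. So $\mathbb E\mu(x')\ge T_*/2$ while $\mu(x')\le T_*$. This gives $\mathbb P\{\mu(x)>T_*/4\}\ge1/3$.
4. *$T_*=R_\mu(u)$.* Take $x=\Pi_{v_j}\mathbf 1_j$ for a maximizing $j$. By (27), $\mathbb P\{\mu(x)\ge T_*\}\ge e^{-u}$.
5. *$T_*=S_\mu(u)$.* Choose $\xi$ as in the definition of $S_\mu(u)$, with $\mu(\xi)\ge T_*/2$. Let $x$ equal $\xi$ times an independent random sign with probability $e^{-u}$, and zero otherwise.

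In the last case, $\operatorname{diag}x\in\mathcal D$. In the other cases, $\operatorname{diag}x$ is a limit in law of members of $\mathcal D$, by the central or Poisson limit theorem. The set $\{\mu>T_*/4\}$ is open, so some $\mathbf D_0\in\mathcal D$ has

$$\mathbb P\{\mu(\mathbf D_0)>T_*/4\}\ge e^{-u}/11 .$$

Let $\mathbf D$ be the sum of $m$ independent copies of $\mathbf D_0/\sqrt m$. Then $\mathbf D\in\mathcal D$, and (F4) gives

$$\mathbb P\{\mu(\mathbf D)>t/\sqrt m\}\ge\tfrac12\big(1-e^{-m\,\mathbb P\{\mu(\mathbf D_0)>t\}}\big). \tag{28}$$

Take $m=44$ and $t=T_*/4$. By concavity, $(1-e^{-4\delta})/2>\delta$ for $0<\delta\le1/e$. Since $T_*\ge T_\mu(u)/5$ and $20\sqrt{44}<140$, this proves (16). ∎

### F. Proofs of Corollaries 3.1–3.3

*Corollary 3.1.* Put $u=\log(1/\delta)$. Theorem 3.2 forces $t\ge T_\mu(u)/140$, and Theorem 3.1 concludes. ∎

*Corollary 3.2.* Proposition 2.3 evaluates $\gamma_\mu$. Since $\kappa(v_i,u)$ is nonincreasing in $i$, we have $R_\mu(u)=\max_{i\le j}i\,\kappa(v_i,u)$. It remains to show

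$$S_\mu(u)\asymp\sum_{i\le j}\rho_i+jt,\qquad t:=\min\Big\{L,\Big(\frac1j\sum_{i>j}\rho_i^2\Big)^{1/2}\Big\}.$$

Every $\xi$ allowed in the definition of $S_\mu(u)$ satisfies $\mathbb E\xi_i^2\le\rho_i^2$ and

$$\|\xi\|_{(j)}\le\sum_{i\le j}\xi_i+\min\Big\{jL,\Big(j\sum_{i>j}\xi_i^2\Big)^{1/2}\Big\}.$$

Jensen's inequality gives the upper bound.

The choice $\xi=\rho$ gives $S_\mu(u)\ge\sum_{i\le j}\rho_i$, which suffices if $t\le\rho_j$. Otherwise, the numbers $p_i=\rho_i^2/t^2$, $i>j$, are at most one and sum to at least $j$. Place half-open intervals of lengths $p_i$ end to end. Set $\xi_i=t$ if the $i$-th interval meets a uniformly shifted copy of $\mathbb Z$, and set all other coordinates to zero. Then $\mathbb E\xi_i^2\le\rho_i^2$ and $\|\xi\|_{(j)}=jt$. ∎

*Corollary 3.3.* Replace each $h_k$ by a normalized sum of $N$ independent signs. The resulting matrices lie in $\mathcal Y(\mathbf V,L_N)$ with $L_N\to0$, and they converge in law to $\mathbf Y$. The last three terms of (14) total at most $L_N(\log n+u+1)\mu(\mathbf 1_n)$, which tends to zero. So (15) gives the tail bound. Integrating it and using (10) gives the expectation bound. ∎

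### G. Proof of Proposition 4.1

The lower bound follows from (16) with $u=1$.

For the upper bound, apply (28) to the sum from Theorem 3.2 at level $u$, with $m=\lceil2e^u\rceil$. The resulting member of $\mathcal D$ has norm above $T_\mu(u)/(140\sqrt m)$ with probability at least $(1-e^{-2})/2>1/e$. Theorem 3.1 at level one therefore forces $T_\mu(u)\le Ce^{u/2}T_\mu(1)$. Hence

$$\mathbb P\{\mu(\mathbf Y)>Ce^{u/2}T_\mu(1)\}\le e^{-u}\qquad(u\ge1),$$

and integration gives the claim. ∎

### H. Proof of Theorem 4.1

The matrix $K(\widehat{\mathbf R}_K-\mathbf B)$ satisfies (1) with $L=1$ and $v_i=Ki^{-\alpha}$. For $i\ge l$ and $\ell=\log(i/l)$, we have $v_i=v_le^{-\alpha\ell}$. So $a_l\le\sigma_l/\sqrt\alpha$.

Suppose that $k=\kappa(v_i,\ell)\ge2/\alpha$. Then

$$\alpha\ell-\log v_l=\log(1/v_i)\le\ell/k\le\alpha\ell/2,$$

so $k\le\ell\le(2/\alpha)\log v_l\le2\sigma_l/\alpha$. Thus $b_l\le2(1+\sigma_l)/\alpha$ in all cases.

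For $\mu=\|\cdot\|_{(j)}$, we also have $R_\mu(1)=0$, $S_\mu(1)\le j$ and $\sum_{l\le j}\sigma_l\le2\sqrt K\,j^{1-\alpha/2}$. Propositions 2.3 and 4.1 now give the result. ∎
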